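# A WHITE METHOD NOISE IMPLIES NEARLY MINIMAX RESTORATION ON EVERY SYMMETRIC CONVEX IMAGE MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Buades, Coll, and Morel proposed to judge a denoising algorithm by its "method noise," the part of the data that it removes, and to ask that this part resemble a white noise. We determine what this criterion can guarantee. Let an image in a compact, convex, centrally symmetric set $K$ be observed on $N$ pixels through an arbitrary linear operator, with additive noise of known level, and let the error be measured in an arbitrary seminorm. We prove that there is a convex whiteness test, passed by the noise with high probability, such that every image of $K$ whose method noise also passes has a nearly minimax error. The factor lost is a universal constant when the noise is only known to be subgaussian. For Gaussian white noise it is $O(\log N)$, and $O(\sqrt{\log N})$ for Hilbert seminorms. No test can improve these two orders in general, even in pure denoising. The proof places the minimax risk of every such inverse problem between the maximum and the sum of a sequence of local entropy numbers, and so determines it within a factor $O(\log N)$. For Hilbert seminorms this last result is also proved without symmetry. The test is obtained by duality, and no efficient algorithm is claimed.

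**Key words.** image restoration, method noise, linear inverse problems, minimax risk, metric entropy, subgaussian vectors

**AMS subject classifications.** 62H35, 62C20, 62G05

## 1. Introduction.

**1.1. Blur, noise, and image models.** A digital image $u\in\mathbb R^p$ is observed on $N\ge2$ pixels as
$$v=Au+n.$$
The linear operator $A$ is known. It may be a blur, a subsampling, a tomographic projection, or the identity. The noise level is also known, and we normalize it to 1 by rescaling $v$ and $A$. We write $|x|$ and $x\cdot y$ for the Euclidean norm and scalar product. The letters $c$ and $C$ denote positive universal constants.

We consider two noise models. In the first, $n$ is a Gaussian white noise, with law $\gamma=\mathcal N(0,I)$. In the second, we know only that $n$ is *subgaussian*,
$$E\,e^{\theta\cdot n}\le e^{|\theta|^2/2}\qquad\text{for all }\theta\in\mathbb R^N .$$
Its law may then depend on the image, and its pixels may be correlated.

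An *image model* is a compact convex set $K\subset\mathbb R^p$ with $K=-K$. Once the middle grey level is subtracted, images with bounded grey levels and a bound on their total variation, or on Sobolev or Besov norms, form such a set.

The $L^2$ distance is a poor measure of image quality, so we measure the error in an arbitrary seminorm $\|\cdot\|$. We call it a *Hilbert seminorm* if $\|x\|=|Bx|$ for some matrix $B$. The best possible performance is the minimax risk
$$R_G=\inf_D\ \sup_{u\in K}\ E\|D(Au+n)-u\|,\qquad n\sim\gamma ,$$
where $D$ runs over all measurable restoration methods. We define $R_S\ge R_G$ in the same way, with the supremum taken over all subgaussian laws of $n$ as well.

**1.2. The "method noise" and its score.** The error of a restoration cannot be observed. Buades, Coll, and Morel [3] proposed to inspect instead what the algorithm has removed. We apply their definition to the observed image and allow for an operator $A$.

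DEFINITION 1.1 (method noise). *The method noise of a restored image $\hat u$ is $v-A\hat u$.*

In [3], the resemblance of the method noise to a white noise is found experimentally to be the most telling of four criteria. This raises a mathematical question. Does an image which obeys the model, and whose method noise looks white, have to be about as accurate as any restoration can be?

To say when a method noise looks white, we correlate it with a list of patterns.

DEFINITION 1.2 (score). *A score is a function*
$$W(r)=\log\sum_i p_i\,e^{-|\theta_i|^2/2}\cosh(\theta_i\cdot r),\qquad r\in\mathbb R^N,$$
*where the patterns $\theta_i\in\mathbb R^N$ form a finite or countable family, $p_i\ge0$, and $\sum_ip_i=1$.*

A score is even, convex, and at most $|r|^2/2$. Every subgaussian noise satisfies $Ee^{W(n)}\le1$, and therefore
$$P(W(n)>q)\le e^{-q}. \tag{1.1}$$

**1.3. What the method noise guarantees.** Let $A$, the model $K$, and the seminorm be arbitrary. Set
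$$\kappa=\begin{cases}1&\text{if }\|x\|=|Ax|,\\ \sqrt{\log N}&\text{for other Hilbert seminorms},\\ \log N&\text{otherwise.}\end{cases} \tag{1.2}$$
We prove the following.

- There is a score $W$ such that, for $q\ge1$, any two images $u,\hat u\in K$ with $W(v-Au)\le q$ and $W(v-A\hat u)\le q$ satisfy
$$\|\hat u-u\|\le C\sqrt q\,R_S\qquad\text{and}\qquad\|\hat u-u\|\le C(\kappa+\sqrt q)\,R_G \tag{1.3}$$
(Theorem 2.4 and Corollary 3.4). By (1.1), the original image meets its condition with probability at least $1-e^{-q}$. The guarantee then holds for all candidates $\hat u\in K$ at once, however they were produced.
- The factors $\log N$ and $\sqrt{\log N}$ cannot be improved in general, whatever test is used. There are denoising problems in which a method noise is close to white in total variation while the error exceeds $R_G$ by these factors (Theorem 4.1).
- Let $\varepsilon_j$ be the radius needed to cover $\{e\in K:|Ae|^2\le2^j\}$ by $2^{2^j}$ balls of the error seminorm, and let $\omega(1)=\max\{\|e\|:e\in K,\ |Ae|\le1\}$. Then
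$$c\Big(\omega(1)+\sup_j\varepsilon_j\Big)\le R_G\le C\Big(\omega(1)+\sum_{j=0}^{\lceil\log_2N\rceil}\varepsilon_j\Big) \tag{1.4}$$
(Corollary 3.4). For Hilbert seminorms, a version of (1.4) holds for every compact convex set, symmetric or not (Theorem 3.5).

The left side of (1.4) is the usual lower bound from two-point tests and Fano's inequality. The right side shows that, in this whole class of inverse problems, that bound never loses more than a logarithm.

**1.4. Which results to compare.** The earlier results known to us restrict the error norm, the model, or the operator.

1. When the error is that of one linear functional, the minimax risk is given by a modulus of continuity (Ibragimov and Khas'minskii [15], Donoho [11]).
2. When $\|x\|=|Ax|$, it is given by the local entropy of Le Cam [18] and Birgé [2]. Neykov [20] proved this for all convex sets. Least squares over $K$, which makes the method noise as small as possible, can be far from minimax [5, 21].
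3. Estimators that constrain the correlations of the residual with a dictionary go back to Nemirovski [19]; see also [8, 4]. They are nearly minimax for specific models and operators, for instance for bounded variation and operators with a wavelet-vaguelette decomposition (del Álamo and Munk [9]).
4. The closest work is that of Juditsky and Nemirovski [16, 17], who allow an arbitrary $A$. Their linear and polyhedral estimates are nearly minimax when $K$ and the dual ball of the error norm are ellitopes or spectratopes, that is, sets with suitable quadratic or semidefinite descriptions. The factor lost grows with the size of these descriptions. Their estimates, unlike ours, are efficiently computable.
5. In imaging, the whiteness of the residual has been used to select parameters [1], and its law has been used to train denoisers [10].

Several of our tools are borrowed. Scores are mixtures of likelihood ratios in the manner of Robbins [22]. Their duality with subgaussian laws was used in discrepancy theory by Dadush, Garg, Lovett, and Nikolov [7]. Inequality (3.1) is a form of the information bound of Russo and Zou [24]. The two sides of (1.4) are analogous to the bounds of Sudakov and Dudley for Gaussian processes [12, 25].

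The main new step is a chaining argument by successive conditional expectations. Each of them stays in the model, moves the image little in the error seminorm, and halves the bound on the energy seen through $A$.

**1.5. What is left.** The score depends on the operator, the noise level, the model, and the seminorm, although one score can serve a countable list of them. We do not compute it efficiently. The guarantee is one-sided: a structured method noise need not mean a large error in a given seminorm. Nonconvex models, such as the self-similar images behind the NL-means algorithm [3], are not treated.

**1.6. Plan of the paper.** Section 2 constructs the score and settles the subgaussian case. Section 3 treats Gaussian noise and proves the entropy bounds. Section 4 shows that the logarithms are necessary. Section 5 recovers classical cases and applies the results to total variation minimization.

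## 2. Scores adapted to an image model.

**2.1. A random modulus of continuity.** Set
$$K(r)=\{e\in K:|Ae|\le r\},\qquad \omega(r)=\max_{e\in K(r)}\|e\|.$$
For $\lambda\ge1$ we have $K(\lambda r)\subset\lambda K(r)$, so that
$$\omega(\lambda r)\le\lambda\,\omega(r). \tag{2.1}$$
The modulus $\omega$ measures the largest fixed image that can hide in the noise. For a general seminorm we also need random images.

DEFINITION 2.1 (random modulus). *A random element $X$ of $K$ is* hidden *if $AX$ is subgaussian. The random modulus is*
$$\Omega=\sup\{E\|X\|:\ X\text{ hidden}\}.$$

Taking $X=\pm e$ with a random sign shows that $\omega(1)\le\Omega$.

PROPOSITION 2.2. *We have $\Omega\le2R_S$. Moreover, if $u$ and $\hat u$ are random elements of $K$, and if both $v-Au$ and $v-A\hat u$ are subgaussian, then $E\|\hat u-u\|\le2\Omega$.*

*Proof.* Let $D$ have mean error at most $R$ for every $u\in K$ and every subgaussian noise, and let $X$ be hidden. The zero noise is subgaussian, so $\|D(Ax)-x\|\le R$ for all $x\in K$. The image $0$ with the noise $AX$ gives $E\|D(AX)\|\le R$. Hence $E\|X\|\le2R$.

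For the second claim, $X=(\hat u-u)/2$ lies in $K$. The vector $AX$ is half the difference of two subgaussian vectors, so it is subgaussian by the Cauchy–Schwarz inequality. ∎

The hypothesis of the second claim does not involve the seminorm. A method with values in $K$ whose method noise is exactly white therefore obeys the bound in all seminorms at once. This is a statement about the law of the method noise. We now turn to a test that can be applied to one image.

**2.2. The certificate.**

LEMMA 2.3. *Let $L\ge0$ and $t>2\Omega+\omega(\sqrt{8L})$. There is a score $W$ such that $W(Ae)>L$ for every $e\in K$ with $\|e\|\ge t$.*

*Proof.* The set $F=\{e\in K:\|e\|\ge t\}$ is compact and symmetric, and we may assume it is not empty. As $W$ runs over all scores, the functions $e\mapsto \exp W(Ae)$ form a convex subset of $C(F)$. Suppose that this subset misses the open convex set $\{f:\min f>\exp L\}$.

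By the Hahn–Banach theorem, a nonzero measure $\nu$ on $F$ separates the two sets. It is nonnegative, because the second set is stable under addition of nonnegative functions. After normalization, $\nu$ is a probability with $\int \exp W(Ae)\,d\nu\le \exp L$ for all scores. Scores are even, so we may symmetrize $\nu$. The scores with a single pattern then give
$$\Lambda(\theta):=\log\int \exp(\theta\cdot Ae)\,d\nu(e)\le L+|\theta|^2/2 .$$

The function $\Lambda(\theta)-|\theta|^2$ therefore attains its maximum at some $\theta_0$. The maximum is at least $\Lambda(0)=0$, so $|\theta_0|^2\le2L$. Let $X$ have density $\exp(\theta_0\cdot Ae-\Lambda(\theta_0))$ with respect to $\nu$. Then
$$A\,EX=\nabla\Lambda(\theta_0)=2\theta_0,$$
so $EX\in K(\sqrt{8L})$. By maximality, for every $\theta$,
$$\log E\exp\big(\theta\cdot A(X-EX)\big)=\Lambda(\theta_0+\theta)-\Lambda(\theta_0)-2\theta_0\cdot\theta\le|\theta|^2 .$$
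Thus $(X-EX)/2$, which lies in $K$, is hidden. Since $X\in F$,
$$t\le E\|X\|\le E\|X-EX\|+\|EX\|\le2\Omega+\omega(\sqrt{8L}),$$
a contradiction. ∎

THEOREM 2.4 (method noise certificate). *For every operator $A$, image model $K$, and seminorm, there is a score $W$ with the following property. For all $v\in\mathbb R^N$, $q\ge1$, and $u,\hat u\in K$, the conditions $W(v-Au)\le q$ and $W(v-A\hat u)\le q$ imply*
$$\|\hat u-u\|\le6\,\Omega+12\,\omega(\sqrt q). \tag{2.2}$$
*Any measurable choice of*
$$D_Wv\in\arg\min_{x\in K}W(v-Ax)$$
*has mean error at most $21\,\Omega$, for every $u\in K$ and every subgaussian noise. In particular,*
$$\Omega/2\le R_S\le21\,\Omega .$$

*Proof.* If $\Omega=0$, the seminorm vanishes on $K$ by (2.1), and there is nothing to prove. Otherwise, for each integer $k\ge1$, let $W_k$ be given by Lemma 2.3 with $L=2k$ and $t=3\Omega+\omega(4\sqrt k)$. Define a score by
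$$\exp W=\sum_{k\ge1}2^{-k}\exp W_k .$$

Let $k=\lceil q\rceil\le2q$ and $e=(\hat u-u)/2\in K$. We have $Ae=\frac12(v-Au)-\frac12(v-A\hat u)$. Since $W$ is even and convex, $W(Ae)\le k$, and so $W_k(Ae)\le k+k\log2\le2k$. By the choice of $W_k$ and by (2.1),
$$\|e\|<3\Omega+\omega(4\sqrt k)\le3\Omega+6\,\omega(\sqrt q).$$
This proves (2.2).

For $\hat u=D_Wv$, both conditions hold with $q=\max(1,W(n))$. By (1.1), $Eq\le1+e^{-1}$. Since $\omega(\sqrt q)\le\sqrt q\,\Omega$, the mean error is at most $(6+12\sqrt{1+e^{-1}})\,\Omega\le21\,\Omega$. The lower bound on $R_S$ is Proposition 2.2. ∎

This gives the first inequality in (1.3). A candidate need not lie exactly in the model. If $\hat u\in\lambda K$ with $\lambda\ge1$, the same proof with $e=(\hat u-u)/(1+\lambda)$ gives (2.2) multiplied by $(1+\lambda)/2$.

**2.3. Several models at once.**

COROLLARY 2.5. *Let $(A_m,K_m,\|\cdot\|_m)$, $m\ge1$, be restoration problems with observations in $\mathbb R^N$, and with moduli $\omega_m$ and $\Omega_m$. There is one score $W$ such that, for every $m$ and $q\ge1$, all $u,\hat u\in K_m$ with $W(v-A_mu)\le q$ and $W(v-A_m\hat u)\le q$ satisfy*
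$$\|\hat u-u\|_m\le6\,\Omega_m+12\,\omega_m\Big(\sqrt{q+2\log(m+1)}\Big).$$

*Proof.* Let $W_m$ be the score of Theorem 2.4 for the $m$th problem, and set $\exp W=\sum_m\frac{1}{m(m+1)}\exp W_m$. Then $W_m\le W+2\log(m+1)$. ∎

## 3. Gaussian white noise.

A method which knows that the noise is exactly Gaussian and white can use much more than the subgaussian inequality. We now bound what it gains.

**3.1. Local entropy numbers.** For $j\ge0$, let $\varepsilon_j$ be the least $\varepsilon$ such that $K(2^{j/2})$ is covered by $2^{2^j}$ closed balls of radius $\varepsilon$ for $\|\cdot\|$, centered in $K(2^{j/2})$. The minimum exists by compactness. We write $H$ for entropy and $I$ for mutual information, with natural logarithms [6]. The first lemma is classical.

LEMMA 3.1. *We have $\omega(1)\le4R_G$ and $\varepsilon_j\le16R_G$ for all $j\ge0$.*

*Proof.* Let $e\in K(1)$. The minimum of the two Gaussian densities centered at $\pm Ae$ has integral at least $2\Phi(-1)>1/4$, where $\Phi$ is the normal distribution function. The mean errors of any method at $e$ and at $-e$ thus add up to at least $\|e\|/2$. This proves the first bound.

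Let $0<\varepsilon<\varepsilon_j$. A maximal separated set is a covering, so $K(2^{j/2})$ contains $M=2^{2^j}+1$ points $e_i$ at mutual distances greater than $\varepsilon$. Let $u$ be uniform on the points $e_i/2$. Then $I(u;v)\le\frac12E|Au|^2\le2^j/8$. By Fano's inequality, any guess of $u$ fails with probability at least
$$1-\frac{2^j/8+\log2}{\log M}\ge\frac14 .$$
Take as a guess the point nearest to $Dv$. When it fails, $\|Dv-u\|\ge\varepsilon/4$. Hence $R_G\ge\varepsilon/16$. ∎

**3.2. Chaining by conditional expectations.** We use two elementary facts. First, if $\xi$ is subgaussian and $Z$ takes finitely many values, then
$$E\big|E[\xi\mid Z]\big|^2\le2H(Z). \tag{3.1}$$
Indeed, let $\theta=E[\xi\mid Z=z]$. Jensen's inequality gives
$$P(Z=z)\,e^{|\theta|^2}\le Ee^{\theta\cdot\xi}\le e^{|\theta|^2/2}.$$
So $|\theta|^2\le-2\log P(Z=z)$, and we average over $z$. Second, a random positive integer $k$ satisfies $H(k)\le1+\log Ek$, because the geometric law has the largest entropy for a given mean.

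The next lemma says that a hidden image is close to a hidden image of smaller energy. A covering for $\|\cdot\|$ gives no direct control of $AX$. The control comes from averaging $X$ over the cells of the covering and applying (3.1).

LEMMA 3.2 (one step). *Let $j\ge0$, and let $X$ be hidden with $E|AX|^2\le16\cdot2^j$. There is a hidden $X'$ with*
$$E|AX'|^2\le7\cdot2^j\qquad\text{and}\qquad E\|X-X'\|\le10\,\varepsilon_j .$$
*For a Hilbert seminorm, one also has $E\|X\|^2\le E\|X'\|^2+25\,\varepsilon_j^2$.*

*Proof.* Let $k=\max(1,\lceil2^{-j/2}|AX|\rceil)$. Since $k\le1+2^{-j/2}|AX|$, we have $Ek^2\le25$. The point $X/k$ lies in $K(2^{j/2})$. Let $x$ be the first center of an optimal covering of this set that lies within $\varepsilon_j$ of $X/k$. Then
$$\|X-kx\|\le k\varepsilon_j .$$
The variable $Z=(k,x)$ takes finitely many values, since $K$ is bounded, and
$$H(Z)\le1+\log5+2^j\log2\le\tfrac72\cdot2^j. \tag{3.2}$$

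Set $X'=E[X\mid Z]$. It lies in $K$ by convexity and is hidden by Jensen's inequality. Its energy is bounded by (3.1) and (3.2). As $kx$ is a function of $Z$,
$$\|X'-kx\|=\|E[X-kx\mid Z]\|\le k\varepsilon_j .$$
Hence $E\|X-X'\|\le2\varepsilon_jEk\le10\,\varepsilon_j$. For a Hilbert seminorm, conditional expectation is an orthogonal projection, so
$$E\|X\|^2-E\|X'\|^2=E\|X-X'\|^2\le E\|X-kx\|^2\le25\,\varepsilon_j^2 .\qquad∎$$

THEOREM 3.3 (entropy bound). *Let $J=\lceil\log_2N\rceil$. For every operator $A$ and image model $K$, the following hold.*

(i) *For every seminorm, $\ \Omega\le3\,\omega(1)+10\sum_{j=0}^J\varepsilon_j$.*

(ii) *For a Hilbert seminorm, $\ \Omega^2\le9\,\omega(1)^2+25\sum_{j=0}^J\varepsilon_j^2$.*

(iii) *For $\|x\|=|Ax|$, $\ \Omega\le\max\big(3\,\omega(1),\,15\sup_j\varepsilon_j\big)$.*

*Proof.* By (2.1), every $e\in K$ satisfies $\|e\|\le\omega(1)\max(1,|Ae|)$. Thus, for a random element $X$ of $K$,
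$$E|AX|^2\le8\quad\Longrightarrow\quad E\|X\|^2\le9\,\omega(1)^2. \tag{3.3}$$

Let $X$ be hidden. A subgaussian vector is centered and has covariance at most $I$, so $E|AX|^2\le N\le2^J$. Apply Lemma 3.2 successively with $j=J,J-1,\dots,0$. This is possible because $7\cdot2^j\le16\cdot2^{j-1}$. The last image obtained has energy at most 7, so (3.3) applies to it. Adding the inequalities proves (i) and (ii).

For (iii), let $\eta=E|AX|^2=E\|X\|^2$. If $\eta\le8$, use (3.3). Otherwise choose $j\ge0$ with $8\cdot2^j<\eta\le16\cdot2^j$. One step gives
$$\eta\le7\cdot2^j+25\,\varepsilon_j^2\le\tfrac78\eta+25\,\varepsilon_j^2,$$
so $\eta\le200\,\varepsilon_j^2$. ∎

COROLLARY 3.4. *For every operator, image model, and seminorm, the bounds* (1.4) *hold, and*
$$R_G\le R_S\le21\,\Omega\le C\kappa R_G,$$
*with $\kappa$ as in* (1.2)*. The score of Theorem* 2.4 *satisfies both inequalities in* (1.3)*.*

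*Proof.* Combine Theorem 2.4, Lemma 3.1, and Theorem 3.3. In (2.2), use $\omega(\sqrt q)\le\sqrt q\,\omega(1)$. ∎

**3.3. Models without symmetry.** Constraints such as positivity or monotonicity break the symmetry of $K$. For Hilbert seminorms the entropy bound survives, although the proof no longer produces a score.

In this subsection $K$ is any compact convex set. Let
$$\bar\omega=\max\{\|x-y\|:x,y\in K,\ |A(x-y)|\le1\},\qquad K_j(x)=\{y\in K:|A(y-x)|^2\le2^j\}.$$
Let $\bar\varepsilon_j$ be the supremum over $x\in K$ of the radius needed to cover $K_j(x)$ by $2^{2^j}$ balls centered in it.

THEOREM 3.5. *For every operator $A$, compact convex set $K$, and Hilbert seminorm, with $J=\lceil\log_2N\rceil$,*
$$\max\Big(\frac{\bar\omega}4,\ \sup_j\frac{\bar\varepsilon_j}{16}\Big)\le R_G\le5\Big(\bar\omega+\sum_{j=0}^J\bar\varepsilon_j\Big).$$

We use Duncan's formula [13], in the spirit of [14]. Let $\xi$ be a bounded random vector and $B$ an independent Brownian motion. The process $Y_t=t\xi+B_t$, observed on $[0,s]$, carries the information
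$$\tfrac12\int_0^sE\big|\xi-E[\xi\mid(Y_r)_{r\le t}]\big|^2dt$$
about $\xi$.

*Proof.* The lower bound is proved as in Lemma 3.1, using a pair $x,y$ and then the points $(x+e_i)/2$ with $e_i\in K_j(x)$.

For the upper bound we use the minimax theorem [27]. With compact parameter and decision sets and a continuous convex loss, the minimax risk of a Gaussian model is the supremum of its Bayes risks. It is therefore enough to bound $E\|u-E[u\mid v]\|^2$ for an arbitrary random $u\in K$.

Let $Y_t=tAu+B_t$, let $\mathcal Y_t$ be its filtration, and put $x_t=E[u\mid\mathcal Y_t]\in K$. We identify $v$ with $Y_1$. It is sufficient for $u$, so $x_1=E[u\mid v]$. Fix $a_{-1}>\bar\omega$ and $a_j>\bar\varepsilon_j$ for $0\le j\le J$. Set $a=\sum_{j=-1}^Ja_j$ and $s_j=a_j/a$.

For $j=J,\dots,-1$ we construct a deterministic time $t_j\le s_J+\dots+s_j$ and a variable $Z_j$, measurable with respect to $u$ and $\mathcal Y_{t_j}$, such that $y_j=E[u\mid\mathcal Y_{t_j},Z_j]$ satisfies
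$$E|A(y_j-x_{t_j})|^2\le16\cdot2^j/s_j. \tag{3.4}$$
Start with $t_J=s_J$ and $Z_J=u$. Then (3.4) holds, because $Y_t/t$ estimates $Au$ with mean square error $N/t$.

Suppose that (3.4) holds for some $j\ge0$, and write $x=x_{t_j}$. Let
$$k=\max\big(1,\lceil(s_j2^{-j})^{1/2}|A(y_j-x)|\rceil\big),\qquad\lambda=k/\sqrt{s_j}\ge1 .$$
Then $Ek^2\le25$, and the point $x+(y_j-x)/\lambda$ lies in $K_j(x)$. Cover $K_j(x)$ by $2^{2^j}$ open balls of radius $a_j$. Such a covering also covers $K_j(x')$ for $x'$ near $x$, so it can be chosen measurably in $x$.

Let $Z=Z_{j-1}$ consist of $k$ and the index of the first ball containing our point. As in (3.2), $H(Z)\le\frac72\cdot2^j$. Dilating the center of that ball by $\lambda$ about $x$ gives a function $\tilde y$ of $(x,Z)$ with $\|y_j-\tilde y\|\le\lambda a_j$.

Apply Duncan's formula after time $t_j$, once conditionally on $\mathcal Y_{t_j}$ and once conditionally on $(\mathcal Y_{t_j},Z)$, and subtract. Since $Z$ is a function of $u$ and $\mathcal Y_{t_j}$, the chain rule gives
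$$\frac12\int_{t_j}^{t_j+s_{j-1}}E\big|A\big(E[u\mid\mathcal Y_t,Z]-x_t\big)\big|^2dt=I\big(Z;\mathcal Y_{t_j+s_{j-1}}\mid\mathcal Y_{t_j}\big)\le H(Z).$$
Hence (3.4) holds with $j-1$ in place of $j$ at some time $t_{j-1}$ of this interval.

The point $\tilde y$ is measurable with respect to both $(\mathcal Y_{t_{j-1}},Z_{j-1})$ and $(\mathcal Y_{t_j},Z_j)$. Therefore
$$E\|u-y_{j-1}\|^2\le E\|u-\tilde y\|^2=E\|u-y_j\|^2+E\|y_j-\tilde y\|^2\le E\|u-y_j\|^2+25a_j^2/s_j .$$
At the last stage, (3.4) and the argument for (3.3) give $E\|y_{-1}-x_{t_{-1}}\|^2\le9a_{-1}^2/s_{-1}$. Since $y_J=u$ and $t_{-1}\le1$, one more use of orthogonality yields
$$E\|u-x_1\|^2\le E\|u-x_{t_{-1}}\|^2\le25\sum_{j=-1}^Ja_j^2/s_j=25a^2 .$$
We conclude by letting the $a_j$ decrease to their lower limits. ∎

## 4. A white method noise with a large error.

One might hope to remove the logarithm by using richer tests than scores, based for example on spectra, higher moments, or a learned classifier. No test can do so.

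THEOREM 4.1. *For every sufficiently large $N$, with $A$ the identity of $\mathbb R^N$, there are an image model $K$, a seminorm $\|\cdot\|_a$, a Hilbert seminorm $\|\cdot\|_b$, and a randomized method $D$ with values in $K$, with the following properties.*

(i) *The Gaussian minimax risk is at most $20$ for $\|\cdot\|_a$ and at most $7$ for $\|\cdot\|_b$.*

(ii) *For $u=0$ and $n\sim\gamma$, the law of the method noise $v-Dv$ is within $1/10$ of $\gamma$ in total variation. Yet one always has*
$$\|Dv-u\|_a\ge c\log N,\qquad\|Dv-u\|_b\ge c\sqrt{\log N}.$$

Any test that accepts white noise with probability $0.9$ thus accepts this restoration with probability at least $0.8$.

The images of the model are built from about $\log N$ layers of faint texture. Each texture is too faint to be identified directly, but the subspaces in which it lies encode the textures of all preceding layers. A good method reads these subspaces from the energy of the data. The method $D$ instead invents a texture in every layer, in a way that leaves the law of the noise almost unchanged.

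**4.1. Description.** We use Bernstein's inequality [26] in the following form. If $z,z'$ are independent standard Gaussian vectors of $\mathbb R^d$ and $0<x\le d$, then
$$P\big(\big||z|^2-d\big|>x\big)\le2e^{-cx^2/d},\qquad P(|z\cdot z'|>x)\le2e^{-cx^2/d}. \tag{4.1}$$

Let $B$ and then $\Gamma$ be sufficiently large universal integers. Fix a depth $Q\ge1$ and put $k_j=\Gamma^{Q+j}$. Consider a rooted tree with levels $0,\dots,Q$, in which each node of level $j-1$ has $2^{k_j}$ children. It has at most $e^{k_j}$ nodes of level at most $j$. The ancestor $i$ generations above a node $t$ is denoted by $t^i$. A *branch* is the set of the $Q$ nonroot nodes on a path from the root to a leaf.

Give all nodes unit vectors $f_t\in\mathbb R^m$ with
$$|f_s\cdot f_t|\le16^{-Q}\qquad(s\ne t).$$
By (4.1) and a union bound, this is possible with $m\le C\,256^Qk_Q$.

For $1\le i\le j\le Q$, set
$$d_{j,i}=B^ik_j,\qquad\eta_{j,i}=2^{-i}k_j .$$
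The *block* $(j,i)$ is a copy of $\mathbb R^m\otimes\mathbb R^{d_{j,i}}$, and the *layer* $j$ is the orthogonal sum of the blocks $(j,1),\dots,(j,j)$. The image space is the orthogonal sum of the $Q$ layers and of a last block $\mathbb R^m$. Its dimension is at most $C^Q$. Padding with coordinates on which $K$ vanishes, we can thus take $Q\ge c\log N$.

For each node $t$ of level $j\ge1$, draw independent vectors $b_{t,i}\sim\mathcal N(0,(2B)^{-i}I)$ in $\mathbb R^{d_{j,i}}$, for $1\le i\le j$. Note that $E|b_{t,i}|^2=\eta_{j,i}$. The *texture* of $t$ is the vector of layer $j$ given by
$$a_t=\big(f_{t^i}\otimes b_{t,i}\big)_{1\le i\le j}.$$
With probability at least $3/4$, all nodes $t,t'$ of any common level $j$ satisfy
$$\big|b_{t,i}\cdot b_{t',i}/\eta_{j,i}-\mathbf 1_{t=t'}\big|\le2^{-i}\qquad(1\le i\le j). \tag{4.2}$$
Indeed, by (4.1), each of these inequalities fails with probability at most $2\exp(-c(B/4)^ik_j)\le2e^{-3k_j}$, and there are at most $je^{2k_j}$ of them at level $j$. In particular, (4.2) gives $|b_{t,i}|\le\frac54\sqrt{\eta_{j,i}}$.

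Let $\delta=1/(100Q)$. For a branch $\ell$, set
$$h_\ell=\sum_{t\in\ell}f_t,\qquad u_\ell=\Big(\sum_{t\in\ell}a_t,\ \delta h_\ell\Big).$$
The model $K$ is the convex hull of the images $\pm u_\ell$. For an image $x$ whose last block is $\delta h$, define
$$\|x\|_a=\max_\ell|h\cdot h_\ell|,\qquad\|x\|_b=|h| .$$
Since $Q/2\le|h_\ell|^2\le2Q$, we have
$$\|u_\ell\|_a\ge Q/2,\qquad\|u_\ell\|_b\ge\sqrt{Q/2}. \tag{4.3}$$
For $x\in2K$, the vector $h$ is a combination of the $h_\ell$ with absolute weights adding up to at most 2. Hence
$$\|x\|_a\le4Q,\qquad\|x\|_b^2\le2\|x\|_a\qquad(x\in2K). \tag{4.4}$$

**4.2. The method noise.** We show that a random $u_\ell$ is the difference of two nearly white noises. The argument uses a second moment form of Wyner's soft covering lemma [28].

The textures of the children of a node $s$ of level $j-1$ are independent, with a common law $\mathcal N(0,\Sigma_s)$. Here $\Sigma_s\le I$ and $\operatorname{tr}\Sigma_s\le k_j$. Consider the law on layer $j$
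$$P_s=2^{-k_j}\sum_{t\text{ child of }s}\mathcal N\big(a_t/2,\ I-\Sigma_s/4\big).$$
Averaged over its texture, each component is the standard Gaussian law $\gamma_j$ of the layer. A Gaussian integral in the eigenbasis of $\Sigma_s$ shows that the density of a component with respect to $\gamma_j$ has mean square
$$\det(I-\Sigma_s/4)^{-1}\le e^{k_j/3}.$$
By independence, $E\int(dP_s/d\gamma_j-1)^2d\gamma_j\le2^{-k_j}e^{k_j/3}\le e^{-k_j/3}$. Therefore $E\,d_{TV}(P_s,\gamma_j)\le e^{-k_j/6}$.

By Markov's inequality, we can fix the textures so that (4.2) holds and
$$\sum_{j=1}^Q\ \operatorname*{mean}_{s\text{ of level }j-1}d_{TV}(P_s,\gamma_j)\le\frac1{100}. \tag{4.5}$$

Draw a uniform branch $\ell=\{t_1,\dots,t_Q\}$, and let $t_0$ be the root. Given $\ell$, let $w$ have independent components, with law $\mathcal N(0,I-\Sigma_{t_{j-1}}/4)$ on layer $j$ and the standard Gaussian law elsewhere. Set
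$$n^+=w+u_\ell/2,\qquad n^-=w-u_\ell/2 .$$
Given $t_1,\dots,t_{j-1}$ and the preceding layers of $w$, layer $j$ of $n^+$ has law $P_{t_{j-1}}$, and that of $n^-$ has the reflected law.

Replace the last block, and then the layers from $Q$ down to 1, by independent white noises. The first replacement changes the law by at most $\delta\max_\ell|h_\ell|/2\le1/100$ in total variation. The others together cost at most (4.5). Thus $n^+$ and $n^-$ both have laws within $1/50$ of $\gamma$.

Define $D$ as follows: given $v$, draw $\ell$ from its conditional law given $n^+=v$, and return $u_\ell$. If $v$ had the law of $n^+$, the method noise would have the law of $n^-$. For $v\sim\gamma$, its law is therefore within $2/50$ of $\gamma$. Together with (4.3), this proves (ii).

**4.3. The minimax risk.** Let $u=\sum_\ell\lambda_\ell u_\ell$ with $\sum_\ell|\lambda_\ell|\le1$, and put $x_t=\sum_{\ell\ni t}\lambda_\ell$. On each level, $\sum_t|x_t|\le1$. We first detect the nodes that have important descendants, and then estimate $x_t$ at these nodes only.

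*Detection.* Let $s$ be a node of level $j-i$, with $1\le i\le j\le Q$, and write $d=d_{j,i}$ and $\eta=\eta_{j,i}$. Contracting the block $(j,i)$ of $v$ with $f_s$ gives
$$Y_{s,j}=y_{s,j}+z,\qquad y_{s,j}=\sum_{t\text{ of level }j}x_t\,(f_s\cdot f_{t^i})\,b_{t,i},$$
where $z$ is a standard Gaussian vector of $\mathbb R^d$. By (4.2), every descendant $t$ of $s$ at level $j$ satisfies
$$|y_{s,j}\cdot b_{t,i}/\eta-x_t|\le2^{-i}. \tag{4.6}$$
If $M_j(s)$ denotes the sum of $|x_t|$ over these descendants, we also have
$$|y_{s,j}|\le\tfrac54\sqrt\eta\,\big(M_j(s)+16^{-Q}\big). \tag{4.7}$$

Set $\tau=4^{-i}\eta$. A nonroot node $s$ is *flagged* if $|Y_{s,j}|^2-d>\tau$ for some level $j$ deeper than that of $s$. Let $G$ be the event that, for all nonroot $s$ and all such $j$,
$$\big||Y_{s,j}|^2-d-|y_{s,j}|^2\big|\le\tfrac12|y_{s,j}|^2+\tfrac12\tau. \tag{4.8}$$
We have $2|y_{s,j}\cdot z|\le\frac12|y_{s,j}|^2+2\zeta^2$ for a standard normal $\zeta$. So (4.8) holds as soon as $2\zeta^2\le\tau/4$ and $\big||z|^2-d\big|\le\tau/4$. Since $\tau\le d$, it fails with probability at most
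$$4e^{-c\tau^2/d}=4\exp\Big(-c\Big(\frac{\Gamma}{64B}\Big)^ik_{j-i}\Big)\le4e^{-2k_{j-i}} .$$
There are at most $e^{k_{j-i}}$ nodes of level $j-i$. Hence $P(G^c)\le4Q^2e^{-k_1}\le1/Q$.

On $G$, flagging has two properties.

- If $s$ is not flagged, then $|y_{s,j}|^2\le3\tau$ for all $j$. By (4.6), every node $t$ lying $i$ generations below $s$ has $|x_t|\le4\cdot2^{-i}$.
- If $s$ is flagged through level $j$, then $|y_{s,j}|^2>\tau/3$. By (4.7) and $16^{-Q}\le2^{-i}/8$, this forces $M_j(s)\ge2^{-i}/3$. Each level therefore has at most $\sum_{i\le Q}3\cdot2^i\le6\cdot2^Q$ flagged nodes.

*Estimation.* Set $\hat x_t=0$ at the nodes that are not flagged. For a flagged node $t$ of level $j$, set
$$\hat x_t=Y_{\mathrm{root},j}\cdot b_{t,j}/\eta_{j,j}.$$
By (4.6), $|\hat x_t-x_t|\le2^{-j}+|\xi_t|$, where $\xi_t$ is a centered Gaussian variable with standard deviation at most $\frac54\Gamma^{-Q/2}$.

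The flags of level $j$ depend only on deeper layers, so they are independent of the variables $\xi_t$ of level $j$. Let $\Xi$ be the sum of $|\xi_t|$ over the flagged nodes of those levels that have at most $6\cdot2^Q$ flags. Then
$$E\,\Xi\le Q\cdot6\cdot2^Q\cdot\tfrac54\Gamma^{-Q/2}\le1 .$$

Consider any branch $\ell$, on the event $G$. Its flagged nodes contribute at most $1+\Xi$ to $\sum_{t\in\ell}|\hat x_t-x_t|$. Its first unflagged node contributes at most 1. The later unflagged nodes descend from that one, and contribute at most $\sum_i4\cdot2^{-i}=4$.

Let $\delta h$ be the last block of $u$, so that $h=\sum_tx_tf_t$. Then $h\cdot h_\ell$ differs from $\sum_{t\in\ell}x_t$ by at most $Q^216^{-Q}\le1$. Thus, on $G$,
$$\max_\ell\Big|h\cdot h_\ell-\sum_{t\in\ell}\hat x_t\Big|\le7+\Xi .$$
Let $\hat u$ be an image of $K$ whose last block minimizes the left side. Then $\|\hat u-u\|_a\le2(7+\Xi)$ on $G$. With (4.4),
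$$E\|\hat u-u\|_a\le16+4Q\,P(G^c)\le20,\qquad E\|\hat u-u\|_b\le\sqrt{40}<7 .$$
This proves (i) and completes the proof of Theorem 4.1. ∎

## 5. Discussion and comparison.

**5.1. The entropy bound as an extension of previous results.** Suppose that $\|x\|$ is the absolute value of one linear functional. The image of $K(2^{j/2})$ under that functional is an interval, so $\varepsilon_j\le2^{j/2}2^{-2^j}\omega(1)$. The sum in (1.4) is then $O(\omega(1))$, and we recover the theorem of [15, 11] for symmetric models, up to constants.

For $\|x\|=|Ax|$, Theorem 3.3(iii) shows that the lower bound in (1.4) is attained. This is the local entropy theorem of [18, 2, 20] for symmetric models. The two classical theories are thus the cases in which one term of the chain dominates.

**5.2. Total variation with a whiteness constraint.** The Rudin–Osher–Fatemi model [23] minimizes the total variation under constraints on the mean and variance of the residual. As observed in [3], these constraints do not make the residual look like a noise. A score can replace them.

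Let the grey levels range in $[-1,1]$, let $\rho$ be the largest total variation of such an image, and set
$$K_m=\{x\in[-1,1]^p:TV(x)\le2^{1-m}\rho\},\qquad m\ge1 .$$
Fix any operator $A$ and any seminorm, and let $W$ be the score of Corollary 2.5 for these models. For $q\ge1$, consider the convex problem
$$\min_{x\in[-1,1]^p}TV(x)\quad\text{subject to}\quad W(v-Ax)\le q .$$

Under any subgaussian noise, $u$ is feasible with probability at least $1-e^{-q}$. Every solution $\hat u$ then has $TV(\hat u)\le TV(u)$, so it belongs to each $K_m$ that contains $u$. For all these $m$, Corollaries 2.5 and 3.4 give
$$\|\hat u-u\|\le C\big(\kappa+\sqrt{q+\log m}\big)\,R_G(K_m).$$
The method needs no knowledge of $TV(u)$ and no assumption on $A$. The same argument applies to any seminorm in place of $TV$.

**5.3. Comparison of the guarantees.** Table 1 gives the worst ratio, over all operators and image models, between the error that the best whiteness test certifies at a fixed confidence level and the minimax risk.

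TABLE 1. *Order of the factor lost by judging a restoration from its method noise.*

| Error seminorm | Unknown subgaussian noise | Gaussian white noise |
|---|---|---|
| Euclidean norm of $Ax$ | $1$ | $1$ |
| Hilbert | $1$ | $\sqrt{\log N}$ |
| Arbitrary | $1$ | $\log N$ |

The last column is also the worst order of $R_S/R_G$. The upper bound is Corollary 3.4. For the lower bound, take the example of Theorem 4.1 and the score of Theorem 2.4. By (1.1), the noise and the method noise both have score at most 2 with positive probability. Then (2.2) forces $\Omega$, and hence $R_S$, to be at least $c\kappa$, while $R_G\le20$.

For an unconstrained image observed directly, Talagrand's comparison theorem [25] shows that Gaussian noise is the worst subgaussian noise up to a constant, in every norm. Under a symmetric convex constraint this can fail, but only by a logarithm. That logarithm is the most an algorithm can gain from knowing the exact law of the noise, and it is the same factor that the method noise criterion can lose.
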